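\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\tensor}[1]{\mathbf{#1}}
\newcommand{\trans}{\top}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]

\title{When Bifidelity Kriging Meets Least Squares:\\
A Short Proof of the Physics-Informed Error Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Yang, Zhu and Li that
bifidelity physics-informed Kriging satisfies linear physical constraints within
an explicit tolerance. We write each posterior mean as a weighted combination of
model realizations and compare the weights. One averaging inequality and one
orthogonal projection then suffice, and no estimate of the difference between
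two kernels or two inverse covariance matrices is needed. The argument also
gives the companion estimates for the posterior mean, the posterior variance and
CoKriging. Our constants never exceed the original ones, and an example shows
that they can be smaller by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian process (GP) regression (GPR), or \emph{Kriging}, predicts a function
from finitely many of its values, given a prior mean and a prior
covariance~\cite{RW06,Stein99}. Physics-informed Kriging (PhIK)~\cite{YTT18}
takes these to be the sample statistics of an ensemble of simulations.
Physics-informed CoKriging (CoPhIK)~\cite{YBTT19} places the same prior inside
the two-level model of Kennedy and O'Hagan~\cite{KO00}.

Yang, Zhu and Li~\cite{YZL} replaced the expensive ensemble by its bifidelity
approximation~\cite{NGX14,ZNX14}, and called the resulting methods BiPhIK and
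CoBiPhIK. Their main result, Theorem~2.3, bounds the amount by which the BiPhIK
posterior mean violates a linear constraint. Most of the work lies in their
Theorem~2.1, which compares the PhIK and BiPhIK posterior means. Theorems~2.2
and~2.4 are the counterparts for the variance and for CoBiPhIK. (All our
references to~\cite{YZL} are to the arXiv version, whose theorem numbers we
keep.)

The only proof of the main result known to us is the original one. It uses three
lemmas on empirical kernels, a three-term splitting of the error, an entrywise
comparison of covariance matrices, and a modification of a proof
in~\cite{YTT18}. It also relies on the inequality
\begin{equation}
\label{eq:false}
\norm{(\tensor A+\Delta\tensor A)^{-1}-\tensor A^{-1}}
\le\norm{\tensor A^{-1}}^2\,\norm{\Delta\tensor A},
\end{equation}
which holds only to first order: for $\tensor A=1$ and $\Delta\tensor A=-1/2$ it
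reads $1\le 1/2$. Using the exact resolvent bound at that step leads to
constants different from the stated ones.

Several known ideas are close to the present work. These include (a) the
ensemble form of the Kalman update, which shows that the update stays in the
span of the ensemble~\cite{Evensen03,ILS13}, a fact discussed for GPs
in~\cite{YTT18,Ravela26}; (b) the exact preservation of linear constraints that
all ensemble members satisfy exactly~\cite{YTT18,LGM24}; (c) continuity of the
Kalman update with respect to the prior covariance when the observation noise is
nondegenerate~\cite{KM15}; and (d) the splitting of a perturbed minimum-norm
solution into row-space and null-space parts, which goes back to
Wedin~\cite{Wedin73} (see also~\cite{DH93}).

In this work, we combine (a) and (d) to prove the theorems of~\cite{YZL} with
their stated constants, and in fact with smaller ones. Neither idea is ours. Our
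contribution is to show that, together with an averaging inequality, they
replace all the steps listed above, including~\eqref{eq:false}. The two
ensembles need not be close, and no result of the cited papers is used without
proof. The main theorem requires only Eqs.~\eqref{eq:weights}--\eqref{eq:f}, the
first proof in Appendix~\ref{sec:proof}, and the short deduction following
Theorem~\ref{thm:main}.

\section{Methodology}
\label{sec:method}

We first recall the GPR formulas and rewrite PhIK in terms of ensemble weights.
We then turn to the bifidelity ensemble and the error estimates.

\subsection{GPR framework}

Let $\mathbb V$ be a space of real functions on a set $D$, with norm
$\norm{\cdot}$. In~\cite{YZL} it is a Hilbert space, but any norm will do. We
write $\norm{\cdot}_\infty$ for the supremum over $D$, and $\norm{\cdot}_2$ for
the Euclidean and spectral norms. Fix locations
$\bm x^{(1)},\dotsc,\bm x^{(N)}\in D$ and noiseless data $\bm y\in\mathbb R^N$,
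and set $Ev=(v(\bm x^{(1)}),\dotsc,v(\bm x^{(N)}))^\trans$. For a prior with
mean $\mu$ and covariance $k$, the posterior mean and variance are
\begin{equation}
\label{eq:gpr}
\hat y(\bm x)=\mu(\bm x)+\bm c(\bm x)^\trans\tensor C^{-1}(\bm y-E\mu),\qquad
\hat s^2(\bm x)=k(\bm x,\bm x)-\bm c(\bm x)^\trans\tensor C^{-1}\bm c(\bm x),
\end{equation}
where $C_{ij}=k(\bm x^{(i)},\bm x^{(j)})$ and $\bm c(\bm x)=Ek(\cdot,\bm x)$. As
in the theorems of~\cite{YZL}, the covariance matrices are assumed invertible.

\subsection{PhIK in terms of ensemble weights}

Let $u^1,\dotsc,u^M\in\mathbb V$, $M\ge2$, be realizations of a stochastic
model. The PhIK prior is
\[
\mu=\frac1M\sum_{m=1}^Mu^m,\qquad
k(\bm x,\bm x')=\bm\phi(\bm x)^\trans\bm\phi(\bm x'),\qquad\text{where}\quad
\bm\phi=\frac{(u^1-\mu,\dotsc,u^M-\mu)^\trans}{\sqrt{M-1}}.
\]
Let $\tensor A$ be the $N\times M$ matrix with rows
$\bm\phi(\bm x^{(n)})^\trans$. Then $\tensor C=\tensor A\tensor A^\trans$ and
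$\bm c=\tensor A\bm\phi$, so Eq.~\eqref{eq:gpr} gives
\begin{equation}
\label{eq:weights}
\hat y=\mu+\bm\phi^\trans\bm w,\qquad
\bm w=\tensor A^\trans\bm a,\qquad
\bm a=\tensor C^{-1}(\bm y-E\mu).
\end{equation}
In particular, $E\hat y=E\mu+\tensor C\bm a=\bm y$. We abbreviate
\[
\kappa=\sqrt{\frac M{M-1}},\qquad
\beta=\norm{\tensor C^{-1}}_2^{1/2},\qquad
r=\norm{\bm y-E\mu}_2,\qquad
S=(\operatorname{tr}\tensor C)^{1/2}.
\]
The Gram matrix of $\tensor A^\trans\tensor C^{-1}$ is $\tensor C^{-1}$, and
$\operatorname{tr}\tensor C$ is at least the smallest eigenvalue $\beta^{-2}$ of
$\tensor C$. Hence
\begin{equation}
\label{eq:basic}
\norm{\tensor A^\trans\tensor C^{-1}}_2=\beta,\qquad
\norm{\bm w}_2\le\beta r,\qquad
\norm{\bm a}_2\le\beta^2r,\qquad
S\beta\ge1.
\end{equation}

We will use the following \emph{averaging inequality}. Let $v^1,\dotsc,v^M$ be
elements of any normed space, with $\norm{v^m}\le\eta$ and with average
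$\bar v$. Then, for every $\bm\xi\in\mathbb R^M$,
\begin{equation}
\label{eq:avg}
\norm{\bar v}\le\eta,\qquad
\bigg\Vert\sum_{m=1}^M\xi_m\frac{v^m-\bar v}{\sqrt{M-1}}\bigg\Vert
\le\kappa\eta\norm{\bm\xi}_2.
\end{equation}
Indeed, if $\bar\xi$ is the average of the $\xi_m$, then
$\sum_m\xi_m(v^m-\bar v)=\sum_m(\xi_m-\bar\xi)v^m$, and
$\sum_m|\xi_m-\bar\xi|\le\sqrt M\norm{\bm\xi-\bar\xi\bm 1}_2
\le\sqrt M\norm{\bm\xi}_2$.

\subsection{Bifidelity approximation}

\subsubsection{The two ensembles}

The bifidelity method approximates high-fidelity realizations
$u_H^1,\dotsc,u_H^M$ by functions $u_B^1,\dotsc,u_B^M$. Each $u_B^m$ is a
combination of a few high-fidelity runs, with coefficients learned from a cheap
model. We use only that
\[
\norm{u_H^m-u_B^m}\le\delta_1,\qquad
\norm{u_H^m-u_B^m}_\infty\le\delta_2,\qquad m=1,\dotsc,M.
\]
This holds for the $\delta_1,\delta_2$ of~\cite{YZL}, which are suprema over the
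whole parameter domain. A subscript $H$ or $B$ indicates the ensemble from which
a quantity is computed. Thus $\hat y_H$ is the PhIK posterior mean and
$\hat y_B$ is the BiPhIK posterior mean.

Let $f$ be the change in $\hat y_B$ when the ensemble is exchanged and the
weights are kept:
\[
f=(\mu_H+\bm\phi_H^\trans\bm w_B)-\hat y_B
 =(\mu_H-\mu_B)+(\bm\phi_H-\bm\phi_B)^\trans\bm w_B.
\]
Apply~\eqref{eq:avg} to the functions $u_H^m-u_B^m$ with $\eta=\delta_1$, and to
the vectors $E(u_H^m-u_B^m)$ with $\eta=\sqrt N\delta_2$. With
$K_1=1+\kappa\beta_Br_B$, we obtain
\begin{equation}
\label{eq:f}
\norm{f}\le K_1\delta_1,\qquad
\norm{Ef}_2\le K_1\sqrt N\delta_2,\qquad
\norm{\tensor A_H-\tensor A_B}_2\le\kappa\sqrt N\delta_2.
\end{equation}

\subsubsection{Error estimate}

The statements involve the further constants
\[
\sigma=\bigg(\frac1{M-1}\sum_{m=1}^M\norm{u_H^m-\mu_H}^2\bigg)^{1/2},\qquad
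\Delta_H=\sup_{\bm x\in D}\norm{\bm\phi_H(\bm x)}_2,\qquad
\Delta_B=\sup_{\bm x\in D}\norm{\bm\phi_B(\bm x)}_2.
\]
Here $\sigma$ is the $\sigma_H(\Gamma)$ of~\cite{YZL}. The triangle and
Cauchy--Schwarz inequalities give
$\norm{\bm\phi_H^\trans\bm\xi}\le\sigma\norm{\bm\xi}_2$. In our notation, the
constants of~\cite{YZL} are exactly
\begin{align*}
C_1&=1+2\kappa\sqrt N S_B\beta_B^2r_B,\\
C_2&=\sqrt N\sigma\Big\{S_H\beta_H^2
  +2\kappa r_B\big[\sqrt2\,S_H(S_H^2+S_B^2)^{1/2}\beta_H^4+\beta_B^2\big]\Big\},\\
C_3&=2\sqrt2\,\kappa(\Delta_H^2+\Delta_B^2)^{1/2}
  \Big\{1+N\big(\Delta_H^2\beta_H^2+\sqrt N\Delta_H^2\Delta_B^2\beta_H^4
  +\Delta_B^2\beta_B^2\big)\Big\}.
\end{align*}
We begin by comparing the two posteriors.

\begin{thm}
\label{thm:mean}
Let $K_2=\sqrt N\sigma(\beta_HK_1+\kappa\beta_B^2r_B)$. Then
\[
\norm{\hat y_H-\hat y_B}\le K_1\delta_1+K_2\delta_2\le C_1\delta_1+C_2\delta_2.
\]
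\end{thm}

\begin{thm}
\label{thm:var}
Let $\tau=\sqrt N\max\{\beta_H\Delta_H,\beta_B\Delta_B\}$. Then
\[
\norm{\hat s_H^2-\hat s_B^2}_\infty
\le\kappa(\Delta_H+\Delta_B)(1+\tau)\delta_2\le C_3\delta_2.
\]
\end{thm}

Both proofs are in Appendix~\ref{sec:proof}. For the remaining two theorems,
$\cL$ is a linear operator from $\mathbb V$ to a normed space, with
$\norm{\cL v}\le M_{\cL}\norm{v}$, and $g$ is an element of that space. The
first of them is the main theorem.

\begin{thm}
\label{thm:main}
If $\norm{\cL u_H^m-g}\le\epsilon$ for $m=1,\dotsc,M$, then
\begin{align*}
\norm{\cL\hat y_B-g}
&\le\epsilon(1+\kappa\beta_Hr_H)+M_{\cL}(K_1\delta_1+K_2\delta_2)\\
&\le\epsilon\bigg\{1+2S_H\sqrt{\frac M{M-1}}\,\norm{\tensor C_H^{-1}}_2
  \norm{\bm y-E\mu_H}_2\bigg\}+M_{\cL}(C_1\delta_1+C_2\delta_2).
\end{align*}
\end{thm}

\begin{proof}
Applying~\eqref{eq:avg} to $v^m=\cL u_H^m-g$ gives
\begin{equation}
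\label{eq:constraint}
\norm{\cL(\mu_H+\bm\phi_H^\trans\bm\xi)-g}\le\epsilon(1+\kappa\norm{\bm\xi}_2)
\qquad\text{for all }\bm\xi\in\mathbb R^M.
\end{equation}
With $\bm\xi=\bm w_H$, we get
$\norm{\cL\hat y_H-g}\le\epsilon(1+\kappa\beta_Hr_H)$. Now add
$M_{\cL}\norm{\hat y_H-\hat y_B}$ and use Theorem~\ref{thm:mean}. For the second
line, use also $\beta_H\le S_H\beta_H^2$.
\end{proof}

We note that a bound of a different form is immediate. Since
$\norm{\cL u_B^m-g}\le\epsilon+M_{\cL}\delta_1$, inequality~\eqref{eq:avg} alone
gives $\norm{\cL\hat y_B-g}\le K_1(\epsilon+M_{\cL}\delta_1)$. This bound does
not involve $\tensor C_H$, which BiPhIK never computes.

CoBiPhIK models the state as $Y=\rho Y_L+Y_d$, where
$Y_L\sim\mathcal{GP}(\mu_B,k_B)$ and $Y_d\sim\mathcal{GP}(\mu_d,k_d)$ are
independent. The constant function $\mu_d$ and the functions
$k_d(\cdot,\bm x^{(n)})$ belong to $\mathbb V$. The data are $EY_L=\bm y_L$ and
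$EY=\bm y_H$, or equivalently $EY_L=\bm y_L$ and $EY_d=\bm y_H-\rho\bm y_L$. By
independence the two processes can be conditioned separately, as is well known
(cf.~\cite{KO00,YBTT19}). The posterior mean of $Y$ is therefore
\begin{equation}
\label{eq:co}
\hat y_{\mathrm{co}}=\rho\hat y_B+\mu_d+\sum_{n=1}^Nb_nk_d(\cdot,\bm x^{(n)}),
\qquad \bm b=\tensor C_d^{-1}(\bm y_H-\rho\bm y_L-\mu_d\bm 1).
\end{equation}
Here and in the next theorem, $\hat y_B$, $r_B$ and the constants are computed
with $\bm y=\bm y_L$. It does not matter how $\rho$, $\mu_d$, $k_d$ and
$\bm y_L$ were selected.

\begin{thm}
\label{thm:co}
If $\norm{\cL u_H^m-g}\le\epsilon$ for $m=1,\dotsc,M$, then for every
$\rho\in\mathbb R$,
\begin{align*}
\norm{\cL\hat y_{\mathrm{co}}-g}\le{}&
|\rho|\Big\{\epsilon(1+\kappa S_H\beta_B^2r_B)
  +M_{\cL}(K_1\delta_1+K_2\delta_2)\Big\}+|1-\rho|\,\norm{g}\\
&+\norm{\cL\mu_d}+\norm{\tensor C_d^{-1}}_2
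  \norm{\bm y_H-\rho\bm y_L-\mu_d\bm 1}_2
  \sum_{n=1}^N\norm{\cL k_d(\cdot,\bm x^{(n)})}.
\end{align*}
\end{thm}

\begin{proof}
Set $\bm\xi=\tensor A_H^\trans\bm a_B$. Since $\norm{\tensor A_H}_2\le S_H$, we
have $\norm{\bm\xi}_2\le S_H\beta_B^2r_B$. By~\eqref{eq:f},
\[
\norm{\mu_H+\bm\phi_H^\trans\bm\xi-\hat y_B}
=\norm{f+\bm\phi_H^\trans(\tensor A_H-\tensor A_B)^\trans\bm a_B}
\le K_1\delta_1+K_2\delta_2.
\]
Together with~\eqref{eq:constraint}, this bounds $\norm{\cL\hat y_B-g}$ by the
expression in braces. By~\eqref{eq:co},
\[
\cL\hat y_{\mathrm{co}}-g=\rho(\cL\hat y_B-g)-(1-\rho)g+\cL\mu_d
+\sum_{n=1}^Nb_n\cL k_d(\cdot,\bm x^{(n)}).
\]
Take norms and use $|b_n|\le\norm{\bm b}_2$.
\end{proof}

For $0\le\rho\le1$, this implies Theorem~2.4 of~\cite{YZL} term by term. That
statement leaves a vector $\bm y_B$, and the data vector inside $C_1$ and $C_2$,
unspecified. In view of~\eqref{eq:co}, we read both as $\bm y_L$. It also has
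$\rho$ and $1-\rho$ without absolute values, so it cannot hold for all $\rho$.
For example, its right-hand side is negative when $\rho>1$, $g\ne0$,
$\bm y_H=\rho\bm y_L$ and $\epsilon=\delta_1=\delta_2=\mu_d=0$.

\section{An Example}
\label{sec:example}

We compare the two bounds in Theorem~\ref{thm:mean} on a pair of ensembles for
which everything can be computed by hand. Let $D=\{1,2,3\}$, let
$\mathbb V=\mathbb R^3$ carry the Euclidean norm, and observe
$\bm y=(0,1)^\trans$ at the points $1$ and $2$. Take $M=4$ and the orthonormal
vectors
\[
\bm p_1=\tfrac12(1,1,-1,-1)^\trans,\qquad
\bm p_2=\tfrac12(1,-1,1,-1)^\trans,\qquad
\bm p_3=\tfrac12(1,-1,-1,1)^\trans.
\]
For $0<t<1$, define two ensembles with mean zero by
\[
\bm\phi_H(1)=\bm\phi_B(1)=\bm p_1,\quad
\bm\phi_H(2)=t\bm p_2,\quad
\bm\phi_B(2)=t\bm p_2+t^2\bm p_3,\quad
\bm\phi_H(3)=\bm\phi_B(3)=\bm p_3.
\]
Then $\delta_1=\delta_2=t^2/\kappa$, $\tensor C_H=\operatorname{diag}(1,t^2)$
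and $\tensor C_B=\operatorname{diag}(1,t^2+t^4)$. The posterior means are
$\hat y_H=(0,1,0)$ and $\hat y_B=(0,1,(1+t^2)^{-1})$. As $t\to0$, we have
$\sigma\to\sqrt2$, $S_H,S_B\to1$ and $\beta_H,\beta_B\sim1/t$, so
\[
\norm{\hat y_H-\hat y_B}\to1,\qquad
K_1\delta_1+K_2\delta_2\to4,\qquad
C_1\delta_1+C_2\delta_2\sim8t^{-2}.
\]
Thus the new bound has the correct order here, while the original one diverges.

\section{Conclusion}

In this work, we derived the BiPhIK and CoBiPhIK error estimates by comparing
ensemble weights. The averaging inequality controls both the constraint residual
and the effect of exchanging the ensemble at fixed weights. One orthogonal
projection controls the change in the weights. This establishes the constants
of~\cite{YZL} without inequality~\eqref{eq:false}. The bifidelity construction
enters only through $\delta_1$ and $\delta_2$, so the same estimates hold for
any other surrogate of the high-fidelity realizations.

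\appendix

\section{Proofs of Theorems~\ref{thm:mean} and~\ref{thm:var}}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Set $\bm e=\bm w_H-\bm w_B$, so that
\[
\hat y_H-\hat y_B=f+\bm\phi_H^\trans\bm e.
\]
Both posterior means interpolate $\bm y$, so applying $E$ gives
$\tensor A_H\bm e=-Ef$. Let
$\tensor P=\tensor A_H^\trans\tensor C_H^{-1}\tensor A_H$ be the orthogonal
projection onto the range of $\tensor A_H^\trans$. This range contains $\bm w_H$
and $\tensor A_H^\trans\bm a_B$, while $\bm w_B=\tensor A_B^\trans\bm a_B$.
Therefore
\[
\bm e=\tensor P\bm e+(\tensor I-\tensor P)\bm e
=-\tensor A_H^\trans\tensor C_H^{-1}Ef
 +(\tensor I-\tensor P)(\tensor A_H-\tensor A_B)^\trans\bm a_B.
\]
By~\eqref{eq:basic} and~\eqref{eq:f},
$\norm{\bm e}_2\le(\beta_HK_1+\kappa\beta_B^2r_B)\sqrt N\delta_2$. Hence
\[
\norm{\hat y_H-\hat y_B}\le\norm{f}+\sigma\norm{\bm e}_2
\le K_1\delta_1+K_2\delta_2.
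\]
Finally, $S_B\beta_B\ge1$ gives $K_1\le C_1$, and $S_H\beta_H\ge1$ gives
\[
K_2=\sqrt N\sigma\big\{\beta_H+\kappa r_B(\beta_H\beta_B+\beta_B^2)\big\}
\le\sqrt N\sigma\big\{\beta_H+2\kappa r_B(\beta_H^2+\beta_B^2)\big\}\le C_2.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We use the classical minimum property of the Kriging variance~\cite{Stein99}.
Fix $\bm x\in D$ and omit it from the notation. For either ensemble,
Eq.~\eqref{eq:gpr} reads
$\hat s^2=\bm\phi^\trans(\tensor I-\tensor A^\trans\tensor C^{-1}\tensor A)\bm\phi$.
So $\hat s$ is the distance from $\bm\phi$ to the range of $\tensor A^\trans$,
and the nearest point is $\tensor A^\trans\bm\lambda$ with
$\bm\lambda=\tensor C^{-1}\tensor A\bm\phi$.

We have $\norm{\bm\lambda_B}_2\le\beta_B\Delta_B$ by~\eqref{eq:basic}. Also,
$\norm{\bm\phi_H-\bm\phi_B}_2\le\kappa\delta_2$ by~\eqref{eq:avg} applied to the
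numbers $u_H^m(\bm x)-u_B^m(\bm x)$. With~\eqref{eq:f}, it follows that
\[
\hat s_H\le\norm{\bm\phi_H-\tensor A_H^\trans\bm\lambda_B}_2
\le\hat s_B+\norm{\bm\phi_H-\bm\phi_B}_2
 +\norm{\tensor A_H-\tensor A_B}_2\norm{\bm\lambda_B}_2
\le\hat s_B+\kappa(1+\tau)\delta_2.
\]
The same holds with $H$ and $B$ exchanged, so
$|\hat s_H-\hat s_B|\le\kappa(1+\tau)\delta_2$. Multiplying by
$\hat s_H+\hat s_B\le\Delta_H+\Delta_B$ proves the first inequality. The second
follows from $\Delta_H+\Delta_B\le\sqrt2(\Delta_H^2+\Delta_B^2)^{1/2}$ and
$1+\tau\le2(1+\tau^2)$.
\end{proof}

\end{document}
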